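\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{Bounds within a Factor of Two on the Mean Cycle Time\\
of Fork-Join Queueing Networks\\
with Service Times from the Bondesson Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\maketitle

\begin{abstract}
Deterministic lower and upper bounds with ratio two are obtained for the mean
cycle time of deadlock-free fork-join queueing networks of any size, topology
and buffer capacities. The service times are assumed to be independent, with
node-dependent distributions of finite mean from the Bondesson class. This class
includes the exponential, Erlang, hyperexponential, Pareto, lognormal and
heavy-tailed Weibull distributions. Both bounds come from one matrix
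differential equation, which deforms the $(\max,+)$-algebra calculation of
longest paths. Their ratio cannot be reduced by rescaling either of them. For
arbitrary regularly varying tails with finite mean, the equation gives bounds
whose ratio depends only on the distributions. Tandem and tree networks are
treated as examples.
\\

\textit{Key-Words:} (max,+)-algebra, fork-join queueing networks, finite
buffers, heavy tails, mean cycle time, last passage percolation.
\end{abstract}

\section{Introduction}

The departure times in a fork-join queueing network obey equations that are
linear in the $(\max,+)$-algebra \cite{BCOQ,Krivulin}. Their growth rate
$\gamma$, the mean cycle time, is the reciprocal of the throughput. It is known
exactly for few networks with random service times, and so one looks for bounds.

For acyclic networks with infinite buffers, Krivulin \cite{Krivulin} proved that
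\begin{equation}\label{e-old}
\|\E[\mathcal T_1]\|\le\gamma\le\E\|\mathcal T_1\|.
\end{equation}
Here the left side is the largest mean service time, and the right side is the
mean of the largest service time in one cycle. With infinite buffers the left
side is in fact the value of $\gamma$ (see \cite[Ch.~7]{BCOQ}). With finite
buffers, a long service blocks the neighbouring nodes, and both sides can be far
from $\gamma$. In one of our examples with $n$ nodes they have orders $1$ and
$\sqrt n$, whereas $\gamma$ has order $(\ln n)^{3/4}$.

Several methods take the topology into account. Baccelli and Konstantopoulos
\cite{BK} combined large deviations with Perron-Frobenius theory to get an upper
bound, which requires exponential moments. For heavy tails, Martin \cite{Martin}
gave a condition under which the throughput of long tandem lines stays away from
zero. Zeng, Tan and Xia \cite{ZTX} found a necessary condition and a sufficient
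condition for this property in fork-join networks, in terms of two notions of
dimension. For lattices, Ganguly, Ginsburg and Nam \cite{GGN} showed that
weights of many different sizes can contribute simultaneously, and Baslingker,
Spivak and Vir\'ag \cite{BSV} determined the growth rate up to constant factors.

The underlying problem is to estimate the mean length of the longest path in an
acyclic graph with independent weights. Exact evaluation is \#P-hard in general
\cite{Hagstrom}, and the classical bounds \cite{Fulkerson,Kleindorfer} come with
no guarantee on their ratio. The theorem of Park and Pham \cite{PP}
characterizes expectations of this kind up to a universal constant, but it does
so through the existence of a covering family and not through a formula.

In this paper we give a formula that is accurate to within a factor of two on
every deadlock-free network. We assume that the service times are independent,
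have finite means, and belong to the Bondesson class \cite{Bondesson}. Such a
service time is a constant plus a Poisson sum of exponential terms. A measure
$\mu_z(dh)$ tells how much of the mean duration of a task $z$ is due to the
terms of mean $h$. We start from the longest path matrix for the constants, and
let it evolve, as $h$ increases, by the equation
$$
d\Lambda_{uv}=\sum_{u\prec z\preceq v}
\exp\left(\frac{\Lambda_{uz}+\Lambda_{zv}-\Lambda_{uv}}{h}\right)\mu_z(dh),
$$
where $\prec$ is the precedence order on tasks. We prove that the mean longest
path matrix lies between $\Lambda$ and $2\Lambda$. The growth rate $\psi$ of
$\Lambda$ therefore satisfies
$$
\|\E[\mathcal T_1]\|\le\psi\le\gamma\le2\psi .
$$
No condition is imposed on degrees, volume growth or symmetry, and different
nodes may have different distributions.

For a single value of $h$, our lower bound is a relative of the estimates of
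partition functions by random perturbations, due to Barvinok and Samorodnitsky
\cite{BS} and to Hazan and Jaakkola \cite{HJ}. Our upper bound is then an
exponential moment estimate, as in \cite{BK}. Nested exponents are familiar from
Derrida's hierarchical model \cite{Derrida}, and weights are treated scale by
scale in \cite{GGN}. Our contribution is to show that, when the scales are taken
in increasing order, the lower and upper estimates lead to the same closed
equation on every graph.

The paper proceeds as follows. Section~\ref{S-PRE} fixes the algebraic notation,
and Section~\ref{S-EQU} studies the differential equation. The network model and
the service time distributions are described in Section~\ref{S-MOD}. Bounds on
the mean completion time are proved in Section~\ref{S-COM}. They are applied in
Section~\ref{S-CYC} to obtain the main result, its extension to other
distributions, and procedures for calculation. Section~\ref{S-DEX} contains
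examples and states the limits of the results.

\section{Preliminary Definitions and Results}\label{S-PRE}

We write $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$, and denote by $\|\cdot\|$
the largest entry of a vector or matrix. For $h>0$ we also use the operation
$$
a\oplus_h b=h\ln\left(e^{a/h}+e^{b/h}\right),
$$
which turns into $\oplus$ as $h\to0$ (see \cite{Litvinov}).

Let $P$ be a finite partially ordered set, whose elements we call tasks. For
$u\preceq v$, put $(u,v]=\{z\mid u\prec z\preceq v\}$. We consider matrices
$X$ with real entries $X_{uv}$ for $u\preceq v$, and with $X_{uu}=0$. All other
entries are $-\infty$ and play no part. Inequalities between matrices are
understood entrywise. The slack of a task $z\in(u,v]$ is
$$
\sigma_{uzv}(X)=X_{uv}-X_{uz}-X_{zv}.
$$
Note that $\sigma_{uvv}(X)=0$. We call $X$ closed if all slacks are nonnegative,
which is the same as $X\otimes X=X$.

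Given weights $\tau_z\ge0$, let $L_{uv}$ be the largest total weight of a chain
in $(u,v]$. We refer to $L$ as the longest path matrix.

\begin{proposition}\label{P-UPD}
The matrix $L$ is closed. If $\tau_z$ is increased by $\xi\ge0$, then each entry
$L_{uv}$ with $z\in(u,v]$ is replaced by
$$
L_{uv}\oplus(L_{uz}\otimes\xi\otimes L_{zv})
=L_{uv}+(\xi-\sigma_{uzv}(L))^{+},
$$
and the other entries do not change.
\end{proposition}

\begin{proof}
Among the chains in $(u,v]$ that contain $z$, the largest weight is
$L_{uz}+L_{zv}$. These chains gain $\xi$, and the other chains gain nothing.
\end{proof}

\section{A Matrix Differential Equation}\label{S-EQU}

Let $0<S<\infty$, and let $h:(0,S)\to(0,\infty)$ be nondecreasing and
right-continuous. For each task $z$, let $w_z\ge0$ be a bounded measurable
function on $(0,S)$. We define
$$
\Phi_{uv}(s,X)=\sum_{z\in(u,v]}w_z(s)
\exp\left(-\frac{\sigma_{uzv}(X)^{+}}{h(s)}\right)
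$$
and consider the equation
\begin{equation}\label{e-flow}
\Lambda(t)=\Lambda(0)+\int_0^t\Phi(s,\Lambda(s))\,ds,\qquad 0\le t\le S.
\end{equation}
The function $\Phi$ is nonnegative and bounded.

\subsection{A Monotonicity Property}

A measurable matrix function $U$ on $[0,S)$ is called a lower solution if
$$
U(t)-U(s)\le\int_s^t\Phi(r,U(r))\,dr\qquad\mbox{for all }0\le s<t<S.
$$
It is called an upper solution if the opposite inequalities hold.

\begin{lemma}\label{L-CMP}
Let $U$ be a lower solution and $V$ an upper solution. If $U(0)\le V(0)$, then
$U(t)\le V(t)$ for all $t<S$.
\end{lemma}

\begin{proof}
We prove the inequality for the entry $(u,v)$ by induction on the size of
$(u,v]$. The term $z=v$ of $\Phi_{uv}$ does not depend on $X$. Every other term
is nonincreasing in $X_{uv}$ and nondecreasing in two entries that belong to
smaller intervals. Hence $\Phi_{uv}(r,U(r))\le\Phi_{uv}(r,V(r))$ whenever
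$U_{uv}(r)>V_{uv}(r)$.

Suppose that $U_{uv}(t)>V_{uv}(t)$. Let $s^{*}$ be the supremum of those
$s\le t$ for which $U_{uv}(s)\le V_{uv}(s)$. For each such $s$ we get
$$
0<U_{uv}(t)-V_{uv}(t)\le\int_s^{s^{*}}\Phi_{uv}(r,U(r))\,dr.
$$
Since $s$ can be taken arbitrarily close to $s^{*}$, this is impossible.
\end{proof}

\begin{lemma}\label{L-EXI}
Equation (\ref{e-flow}) has exactly one solution for each $\Lambda(0)$. If
$\Lambda(0)$ is closed, then so is $\Lambda(t)$ for all $t$.
\end{lemma}

\begin{proof}
Existence follows from Carath\'eodory's theorem, and uniqueness from
Lemma~\ref{L-CMP}.

For closedness we again use induction on the size of $(u,v]$. Fix
$u\prec y\prec v$, and consider a time at which $\sigma_{uyv}<0$. For
$z\in(u,y]$, the induction hypothesis gives
$\Lambda_{zv}\ge\Lambda_{zy}+\Lambda_{yv}$, and so
$\sigma_{uzv}\le\sigma_{uzy}$. In the same way $\sigma_{uzv}\le\sigma_{yzv}$ for
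$y\prec z\prec v$, while for $z=v$ both slacks vanish. Therefore
$\Phi_{uv}\ge\Phi_{uy}+\Phi_{yv}$ at such a time. The absolutely continuous
function $\sigma_{uyv}(\Lambda(t))$ thus cannot decrease while it is negative.
As it starts from a nonnegative value, it remains nonnegative.
\end{proof}

From now on $\Lambda(0)$ is closed, so that the positive parts in
(\ref{e-flow}) may be omitted.

\subsection{Solution for a Constant Parameter}

An interval on which $h$ is constant will be called a stage. Over one stage the
equation reduces to a triangular linear system.

\begin{lemma}\label{L-STA}
Suppose that $h$ is constant on $(s,t)$, and put
$$
W_{uv}=e^{\Lambda_{uv}(s)/h},\qquad
Z_{uv}=e^{\Lambda_{uv}(t)/h},\qquad
p_z=\exp\left(\frac1h\int_s^t w_z(r)\,dr\right)-1.
$$
Then
\begin{equation}\label{e-stage}
Z_{uv}=W_{uv}+\sum_{z\in(u,v]}W_{uz}\,p_z\,Z_{zv}.
\end{equation}
\end{lemma}

\begin{proof}
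Regard $t$ as variable. By (\ref{e-flow}), $Z$ is the unique solution of the
system
$$
h\dot Z_{uv}=\sum_{z\in(u,v]}w_zZ_{uz}Z_{zv}
$$
that starts from $W$. On the other hand, the solution of (\ref{e-stage}) is
$$
Y_{uv}=\sum W_{uz_1}p_{z_1}W_{z_1z_2}\cdots p_{z_q}W_{z_qv},
$$
where the sum is over all chains $z_1\prec\cdots\prec z_q$ in $(u,v]$, and the
empty chain contributes $W_{uv}$. Splitting the chains at $z$ gives
$\partial Y_{uv}/\partial p_z=Y_{uz}Y_{zv}/(1+p_z)$. Since
$h\dot p_z=(1+p_z)w_z$, the matrix $Y$ solves the same initial value problem
as~$Z$.
\end{proof}

\section{A Stochastic Model of Fork-Join Networks}\label{S-MOD}

\subsection{Network Dynamics}

A network has single-server nodes $1,\ldots,n$ and a finite set $\mathbf A$ of
arcs. An arc $(j,i,r)$ leads from node $j$ to node $i$ and carries $r\ge0$
tokens. The $k$th service at node $i$ takes time $\tau_{ik}\ge0$ and ends at
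\begin{equation}\label{e-net}
x_i(k)=\tau_{ik}\otimes\bigoplus_{(j,i,r)\in\mathbf A}x_j(k-r),
\end{equation}
where $x_i(k)=0$ for $k\le0$. Every node has the loop $(i,i,1)$. We assume that
the network is deadlock-free, which means that every circuit carries a token.

A buffer from $j$ to $i$ that initially holds $r$ customers is represented by the
arc $(j,i,r)$. This covers the networks of \cite{Krivulin}. If the buffer has a
finite capacity $b$, counting the customer in service at $i$, then blocking
before service adds the arc $(i,j,b-r)$; see \cite{DLT}.

Let $\mathcal T_k$ be the $(\max,+)$ diagonal matrix with entries
$\tau_{1k},\ldots,\tau_{nk}$. The matrices $\mathcal T_1,\mathcal T_2,\ldots$
are assumed independent and identically distributed, with
$\E[\tau_{i1}]<\infty$. When we say that the service times are independent, we
mean that the entries of each $\mathcal T_k$ are independent as well.

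The tasks of the first $k$ cycles are the pairs $(i,l)$ with $1\le l\le k$. We
give $(i,l)$ the weight $\tau_{il}$, and take the order generated by the
relations $(j,l-r)\prec(i,l)$ for $(j,i,r)\in\mathbf A$. After adding a least
task $\bot$ and a greatest task $\top$, both of zero weight, we obtain a
partially ordered set $P_k$. Iteration of (\ref{e-net}) shows that the completion
time of the $k$th cycle is
$$
\|\bm x(k)\|=L_{\bot\top}.
$$

Let $D$ be the least positive integer such that every node can be reached from
every other node by a path with at most $D$ tokens. It is finite for a connected
network with finite buffers. If no such integer exists, we put $D=\infty$.

\begin{lemma}\label{L-SUB}
The ratio $\|\bm x(k)\|/k$ converges to a constant $\gamma$ with probability one
and in mean. For every $k$,
\begin{equation}\label{e-sub}
\frac{\E\|\bm x(k)\|}{k+D}\le\gamma\le\frac{\E\|\bm x(k)\|}{k}.
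\end{equation}
If $D<\infty$, then also $\gamma=\lim_k\E[L_{(i,1)(i,k)}]/k$ for each node $i$.
\end{lemma}

\begin{proof}
The cycle number does not decrease along a chain. The largest weight of a chain
in a range of cycles is therefore subadditive in the range. Kingman's theorem
\cite{Kingman} gives the limit and the right inequality.

For the left inequality, take ranges of $k$ cycles separated by gaps of $D$
cycles. Each task in one range precedes each task in the next, so the heaviest
chains of the ranges can be joined. Finally, the interval from $(i,1)$ to $(i,k)$
contains all tasks of the cycles $D+2,\ldots,k-D$, which gives the last
assertion.
\end{proof}

\subsection{Service Time Distributions}

We denote by $\mathcal B$ the class of distributions whose Laplace transform has
the form
\begin{equation}\label{e-class}
\E[e^{-\theta\tau}]
=\exp\left(-a\theta-\int_0^\infty\frac{\theta}{1+\theta h}\,\mu(dh)\right),
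\qquad\theta\ge0,
\end{equation}
where $a\ge0$ and $\mu$ is a finite measure on $(0,\infty)$. We call $\mu$ the
scale measure. The mean of $\tau$ is $a$ plus the total mass of $\mu$. For
example, the exponential distribution with mean $m$ has $a=0$, and its scale
measure is Lebesgue measure on $(0,m)$.

The class $\mathcal B$ consists of the members of the Bondesson class that have
a finite mean. The Bondesson class is the smallest one that contains all mixtures
of exponential distributions and is closed under convolution and weak limits. It
includes the constants and the gamma, inverse Gaussian, Pareto and lognormal
distributions, as well as the Weibull distributions with shape at most one; see
\cite{Bondesson} and \cite[Ch.~9]{SSV}. Our proofs use only (\ref{e-class}).

\section{Bounds on the Mean Completion Time}\label{S-COM}

In this section $P$ is any finite partially ordered set, and each weight $\tau_z$
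has a distribution in $\mathcal B$ with parameters $a_z$ and $\mu_z$.

Choose $S$, $h$ and $w_z$ as in Section~\ref{S-EQU} so that $\mu_z$ is the image
of $w_z(s)\,ds$ under $h$. To be definite, let $\mu$ be the sum of the distinct
measures among the $\mu_z$. Take its mass for $S$ and its right-continuous
quantile function for $h$, and put $w_z=(d\mu_z/d\mu)\circ h$. Let $\Lambda(0)$
be the longest path matrix for the weights $a_z$, and write
$\Lambda=\Lambda(S)$ for the final value of the solution of (\ref{e-flow}). If
$\mu=0$, the weights are constant and we put $\Lambda=\Lambda(0)=L$.

We build up the random weights in step with the equation. Let $\Pi_z$ be a
Poisson process on $(0,S)\times(0,\infty)$ with intensity
$$
w_z(s)\,h(s)^{-2}e^{-\xi/h(s)}\,ds\,d\xi ,
$$
and put
$$
\tau_z(t)=a_z+\sum_{(s,\xi)\in\Pi_z,\ s\le t}\xi .
$$
By the exponential formula for Poisson processes, $\tau_z(S)$ has the transform
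(\ref{e-class}). We may therefore assume that $\tau_z=\tau_z(S)$: given all the
weights, draw the processes $\Pi_z$ independently, each from its conditional law
given $\tau_z(S)=\tau_z$. Independent groups of weights then have independent
groups of processes.

Let $L(t)$ be the longest path matrix for the weights $\tau_z(t)$. It increases
from $\Lambda(0)$ to $L$, and has finitely many jumps on each compact subinterval
of $(0,S)$.

\begin{lemma}\label{L-LOW}
If the weights are independent, then $\E[L]\ge\Lambda$.
\end{lemma}

\begin{proof}
For $\sigma\ge0$ we have
$\int_0^\infty(\xi-\sigma)^{+}h^{-2}e^{-\xi/h}d\xi=e^{-\sigma/h}$.
Proposition~\ref{P-UPD} and the compensation formula for Poisson processes thus
give, for $0<s<t<S$,
$$
\E[L_{uv}(t)]-\E[L_{uv}(s)]
=\int_s^t\sum_{z\in(u,v]}w_z(r)\,
\E\left[e^{-\sigma_{uzv}(L(r))/h(r)}\right]dr .
$$
The identity extends to $s=0$, because $\E[L(s)]-L(0)=O(s)$.

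The slack is a linear function of the matrix. By Jensen's inequality, the
integrand is at least $\Phi_{uv}(r,\E[L(r)])$. Hence $\E[L(t)]$ is an upper
solution. It remains to apply Lemma~\ref{L-CMP} and let $t\to S$.
\end{proof}

The upper bound needs less than independence. We say that the weights are
independent by layers if $P$ is divided into numbered layers so that the layer
number strictly increases along every chain, and the weight vectors of different
layers are independent.

\begin{lemma}\label{L-UPP}
If the weights are independent by layers, then $\E[L]\le2\Lambda$.
\end{lemma}

\begin{proof}
Fix $0<s<t<S$ and put $\theta=1/(2h(t))$. For $h\le h(t)$ we have
\begin{equation}\label{e-jump}
\int_0^\infty(e^{\theta\xi}-1)h^{-2}e^{-\xi/h}\,d\xi
=\frac{\theta}{1-\theta h}\le2\theta .
\end{equation}
In particular, $\E[e^{\theta\tau_z(t)}]$ is finite. The weights on any one chain
are independent, and there are finitely many chains. Hence the quantities
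$$
M_{uv}(r)=\E\left[e^{\theta L_{uv}(r)}\right],\qquad
U_{uv}(r,\theta)=\frac{1}{2\theta}\ln M_{uv}(r)
$$
are finite for $r\le t$.

The entry $L_{uz}(r)$ depends only on $\Pi_z$ and on the layers before that of
$z$, and $L_{zv}(r)$ depends only on the later layers. The two entries are
therefore independent. It follows that $M_{uv}\ge M_{uz}M_{zv}$, so that
$U(r,\theta)$ is closed.

By Proposition~\ref{P-UPD}, a point $(r,\xi)$ of $\Pi_z$ with $z\in(u,v]$
increases $e^{\theta L_{uv}}$ by at most
$$
e^{\theta L_{uz}(r-)}\,e^{\theta L_{zv}(r-)}\,(e^{\theta\xi}-1).
$$
With probability one, simultaneous points can occur only at tasks of one layer.
These tasks are incomparable, so the estimate holds for each of them in turn. We
apply the compensation formula to $\Pi_z$, conditionally on the other layers, and
use (\ref{e-jump}). This shows that $M_{uv}$ is Lipschitz on $[0,t]$, its
continuity at $0$ following from dominated convergence, and that almost
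everywhere
$$
\dot M_{uv}\le2\theta\sum_{z\in(u,v]}w_zM_{uz}M_{zv}.
$$
After division by $2\theta M_{uv}$ and integration, we obtain
\begin{equation}\label{e-fixed}
U_{uv}(t,\theta)-U_{uv}(s,\theta)
\le\int_s^t\sum_{z\in(u,v]}w_z(r)\,
e^{-2\theta\sigma_{uzv}(U(r,\theta))}\,dr ,
\end{equation}
and the same inequality holds for $s=0$.

Now put $U(r)=U(r,1/(2h(r)))$ for $r>0$, and $U(0)=\Lambda(0)/2$. By Jensen's
inequality, $U(s,\theta)$ is nondecreasing in $\theta$. Since $h$ is
nondecreasing, we have $U(s,\theta)\le U(s)$, with equality for $s=0$. The left
side of (\ref{e-fixed}) may thus be replaced by $U_{uv}(t)-U_{uv}(s)$.

Apply the resulting inequality to each interval of a partition of $[s,t]$, with
$\theta$ determined by the right end of that interval, and take the sum. As the
mesh tends to zero, the value of $\theta$ used at a point $r$ tends to
$1/(2h(r))$, because $h$ is right-continuous. The matrix $U(r,\theta)$ is
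continuous in $\theta$, and the integrands are bounded because it is closed. By
dominated convergence, $U$ is a lower solution.

Since $U(0)\le\Lambda(0)$, Jensen's inequality and Lemma~\ref{L-CMP} give
$\E[L(t)]\le2U(t)\le2\Lambda(t)$. We finish by letting $t\to S$.
\end{proof}

Independent weights are independent by layers, as one can take single tasks in
the order of a linear extension. The two lemmas combine into the next result.

\begin{theorem}\label{T-POS}
On any finite partially ordered set with independent weights from $\mathcal B$,
it holds that
$$
\Lambda\le\E[L]\le2\Lambda .
$$
\end{theorem}

The theorem applies to the mean duration of any project network with such
activity times. In particular, it bounds $\E\|\bm x(k)\|$ for every $k$ in the
networks of \cite{Krivulin}, under the same assumptions on the service times.

\section{Bounds on the Mean Cycle Time}\label{S-CYC}

\subsection{The Main Result}

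For a network (\ref{e-net}) with service times from $\mathcal B$, denote by
$\Lambda_k$ the entry $\Lambda_{\bot\top}$ calculated on $P_k$, and put
$$
\psi=\limsup_{k\to\infty}\frac{\Lambda_k}{k}.
$$

\begin{theorem}\label{T-MAIN}
In any deadlock-free network (\ref{e-net}) with independent service times from
$\mathcal B$, the mean cycle time satisfies
\begin{equation}\label{e-main}
\|\E[\mathcal T_1]\|\le\psi\le\gamma\le2\psi .
\end{equation}
Moreover, for all $k=1,2,\ldots$,
\begin{equation}\label{e-finite}
\frac{\Lambda_k}{k+D}\le\gamma\le\frac{2\Lambda_k}{k}.
\end{equation}
If every arc carries a token, both upper bounds on $\gamma$ remain valid under
arbitrary dependence among the service times of one cycle.
\end{theorem}

\begin{proof}
Theorem~\ref{T-POS} gives $\Lambda_k\le\E\|\bm x(k)\|\le2\Lambda_k$. Together
with Lemma~\ref{L-SUB}, this proves (\ref{e-finite}) and
$\psi\le\gamma\le2\psi$.

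The term $z=v$ in (\ref{e-flow}) shows that $\Lambda_{uv}\ge\E[\tau_v]$ whenever
$u\prec v$. Since $\Lambda$ is closed, summation along the tasks of node $i$
yields $\Lambda_k\ge k\E[\tau_{i1}]$. This is the first inequality in
(\ref{e-main}).

If every arc carries a token, the cycle number strictly increases along chains.
Lemma~\ref{L-UPP} then applies with the cycles as layers.
\end{proof}

Two consequences may be noted. First, consider any family of networks that
satisfy the assumptions of (\ref{e-main}) and have $D<\infty$. Taking $k=D$ in
(\ref{e-finite}), we see that their throughputs stay away from zero if and only
if the numbers $\Lambda_D/D$ are bounded. Second, suppose that every arc carries
a token and that the distributions are in $\mathcal B$. Then no dependence within
cycles can make the mean cycle time exceed twice its value under independence.

\subsection{Other Distributions}

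Let $\tau\ge0$ have any distribution $F$ with finite mean. We associate with it
the random variable
$$
\tau^{*}=\sum_{j=1}^{N}\tau^{(j)}\eta_j .
$$
Here $N$ is Poisson with mean one, the $\tau^{(j)}$ are copies of $\tau$, the
$\eta_j$ are exponential with mean one, and all these variables are independent.
The distribution of $\tau^{*}$ is in $\mathcal B$, with $a=0$ and
$\mu(dh)=hF(dh)$. Let $\gamma^{*}$ and $\psi^{*}$ refer to the network in which
every service time is replaced in this way.

\begin{theorem}\label{T-GEN}
In any deadlock-free network with independent service times of finite mean, it
holds that $\gamma\le\gamma^{*}\le2\psi^{*}$. Suppose in addition that, for some
$\beta>0$,
\begin{equation}\label{e-dom}
\Prob\{\tau_{i1}>x\}\le2^{\beta}\,\Prob\{\tau_{i1}>2x\}
\qquad\mbox{for all $i$ and all $x>0$}.
\end{equation}
Then $\gamma\ge\gamma^{*}/K_\beta\ge\psi^{*}/K_\beta$, where
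$K_\beta=\E[\max(1,2N\eta_1)^{\beta}]$.
\end{theorem}

\begin{proof}
Write $\xi\le_{c}\zeta$ if $\E[f(\xi)]\le\E[f(\zeta)]$ for all convex
nondecreasing $f$. The completion time is convex and nondecreasing in each
service time, and these times are independent. In view of Theorem~\ref{T-MAIN},
it suffices to show that $\tau\le_c\tau^{*}$, and that
$\tau^{*}/K_\beta\le_c\tau$ under (\ref{e-dom}).

For convex $f$, the mean of $f(\sum_{j\le q}\tau^{(j)}\eta_j)$ is a convex
function of $q$. Jensen's inequality, applied to $\eta_1$ and to $N$, gives
$\tau\le_c\tau^{(1)}\eta_1\le_c\tau^{*}$.

In the other direction, convexity and conditioning on $N$ give
$\tau^{*}\le_c\zeta$, where $\zeta=N\eta_1\tau^{(1)}$. Iteration of (\ref{e-dom})
shows that
$$
\Prob\{y\tau>x\}\le\max(1,2y)^{\beta}\,\Prob\{\tau>x\},\qquad y\ge0,
$$
and hence $\Prob\{\zeta>x\}\le K_\beta\Prob\{\tau>x\}$. Let $\chi$ be an
independent indicator variable with mean $1/K_\beta$. Then $\chi\zeta$ is
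stochastically smaller than $\tau$, and $\zeta/K_\beta\le_c\chi\zeta$ by Jensen's
inequality.
\end{proof}

Every distribution with a regularly varying tail satisfies (\ref{e-dom}) for some
$\beta$. The constant $K_\beta$ does not depend on the network.

\subsection{Calculating the Bounds}

For distributions from $\mathcal B$, the equation can be replaced by finitely
many stages. Discard the part of each scale measure outside an interval
$[h_-,h_+]$, and let $\rho$ be the total mass discarded at the $n$ nodes. Round
each remaining scale down to a power of $1+\delta$, leaving the Poisson
intensities $\mu(dh)/h$ unchanged. This shrinks each retained exponential term by
a factor of at most $1+\delta$. By Theorem~\ref{T-POS}, the resulting value
$\Lambda_k'$ satisfies
$$
\Lambda_k'\le\E\|\bm x(k)\|\le2(1+\delta)\Lambda_k'+k\rho .
$$
It is found by solving one system (\ref{e-stage}) per stage, at a cost of
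$O(n^3k^3)$ elementary operations each.

For exponential and Erlang service times no approximation is needed. One may use
the following variant of the Floyd-Warshall algorithm.

\begin{proposition}\label{P-ALG}
Suppose that each weight is a finite sum of exponential phases, and that all
phases are independent. Start with $X_{uv}=0$ for all $u\preceq v$, and take the
phases in nondecreasing order of their means. For a phase of mean $m$ at a task
$z$, make the simultaneous substitution
$$
X_{uv}\leftarrow X_{uv}\oplus_m(X_{uz}\otimes X_{zv})
\qquad\mbox{for all $u\prec z\preceq v$}.
$$
Then the final matrix satisfies $X\le\E[L]\le2X$.
\end{proposition}

\begin{proof}
Let $L$ now include only the phases already treated. We claim that
$$
m\ln\E\left[e^{L_{uv}/(2m)}\right]\le X_{uv}\le\E[L_{uv}]
$$
for every $m>0$ that is at least the largest mean treated. The left side is
nonincreasing in $m$, so it is enough to check the claim after each step with $m$
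equal to the mean of the new phase $\xi$.

Since $\E[e^{\xi/(2m)}-1]=1$, the step increases $\E[e^{L_{uv}/(2m)}]$ by at most
$\E[e^{L_{uz}/(2m)}]\,\E[e^{L_{zv}/(2m)}]$. This gives the left inequality. The
step increases $\E[L_{uv}]$ by
$$
m\,\E\left[e^{-\sigma_{uzv}(L)/m}\right]
\ge m\ln\left(1+e^{-\sigma_{uzv}(\E[L])/m}\right),
$$
which gives the right inequality. The proposition follows from the claim by
Jensen's inequality.
\end{proof}

\section{Discussion and Examples}\label{S-DEX}

In all the examples, the network is built on a connected undirected graph with
$n\ge2$ nodes and graph distance $d$. Each edge is a buffer of capacity two that
initially holds one customer, so that
$$
x_i(k)=\tau_{ik}\otimes\bigoplus_{d(i,j)\le1}x_j(k-1).
$$
The service times are independent and identically distributed. For tasks
$u=(i,k)$ and $v=(j,l)$, put $t_{uv}=l-k$ and $d_{uv}=d(i,j)$. Then $u\preceq v$
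if and only if $d_{uv}\le t_{uv}$.

\subsection{Sharpness of the Factor Two}

If the service times are constant, then $\gamma=\psi$. For the other extreme,
take the complete graph, on which $\gamma=\E\|\mathcal T_1\|$. Let $a=0$, and let
$\mu$ be an atom of mass $\ln n$ at $h=1$. Lemma~\ref{L-STA} with $p=n-1$ gives
$$
\psi=\ln(1+n(n-1))\le2\ln n .
$$
By Cram\'er's theorem, $\Prob\{\tau>x\ln n\}=n^{-(\sqrt x-1)^2+o(1)}$ for $x>1$.
The largest of $n$ service times thus has mean at least $(4-o(1))\ln n$, and
$\gamma/\psi\to2$. Neither constant in $\psi\le\gamma\le2\psi$ can therefore be
improved.

\subsection{A Tool for Explicit Estimates}

By Lemma~\ref{L-SUB} and Theorem~\ref{T-POS}, it is enough to estimate
$\Lambda_{uv}/t_{uv}$ for $d_{uv}=0$ and large $t_{uv}$. The next lemma carries
an upper estimate across a stage with parameters $h$ and $p$.

\begin{lemma}\label{L-PEN}
Let $Q$ be a matrix with zero diagonal, and suppose that
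$\Lambda_{uv}\le At_{uv}-Q_{uv}$ for all $u\preceq v$ before the stage. Suppose
also that, for some $K>0$ and $0\le\kappa\le1$,
$$
p\sum_{z\in(u,v],\ t_{uz}=l}e^{-(Q_{uz}+Q_{zv}-Q_{uv})/h}\le Kl^{\kappa}
$$
for all $u\prec v$ and $l\ge1$. Then the estimate holds after the stage with $A$
replaced by $A'=A+h(2K)^{1/(1+\kappa)}$.
\end{lemma}

\begin{proof}
Put $\ell=h/(A'-A)$, and use induction on $t=t_{uv}$. By (\ref{e-stage}) and the
inequality $y^{\kappa}\le e^{y/2}$,
$$
Z_{uv}\,e^{-(A't-Q_{uv})/h}
\le e^{-t/\ell}+K\sum_{l=1}^{t}l^{\kappa}e^{-l/\ell}
\le e^{-t/\ell}+2K\ell^{1+\kappa}(1-e^{-t/\ell}).
$$
The last expression equals one.
\end{proof}

\subsection{Tandem Queues with a Critical Tail}

Let the graph be a path, and let $\Prob\{\tau=2^j\}=3\cdot4^{-j}$ for $j\ge1$.
The two sides of (\ref{e-old}) have orders $1$ and $\sqrt n$. We show that
$\gamma$ has order
$$
B=(\ln n)^{3/4}.
$$
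The exponent $3/4$ is known from planar last passage percolation \cite{GGN,BSV}.
The purpose of the example is to show how directly it follows from the equation.

Condition (\ref{e-dom}) holds with $\beta=2$, so we may pass to $\tau^{*}$. The
stages then have $h=2,4,8,\ldots$ and $3h^{-2}\le p\le6h^{-2}$. Put
$Q_{uv}=Bd_{uv}^2/t_{uv}$. If $z$ lies at distance $y$ from the straight segment
joining $u$ to $v$, measured within its own cycle, then
$$
Q_{uz}+Q_{zv}-Q_{uv}=\frac{By^2t_{uv}}{t_{uz}t_{zv}},\qquad u\prec z\prec v.
$$

For the upper estimate, we start with $A=B$ and apply Lemma~\ref{L-PEN}. For
$h\le n$ we can take $\kappa=1/2$ and $K=3p\max(1,h/B)^{1/2}$. The increment of
$A$ is then $O(h^{-1/3})$ if $h<B$, and $O(B^{-1/3})$ otherwise. For $h>n$ we
take $\kappa=0$ and $K=np$, and the increment is $O(n/h)$. Altogether $A$ stays
below $B+O(1+B^{-1/3}\ln n)=O(B)$.

For the lower estimate, we maintain the inequality
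\begin{equation}\label{e-ansatz}
\Lambda_{uv}\ge At_{uv}-Q_{uv}-4h
\end{equation}
after the stage $h$, with $0\le A\le B/4$. It is trivial if $A=0$, and it is also
trivial if $d_{uv}\ge t_{uv}/2$. Consider a stage with $B\le h\le\sqrt n$ and a
pair with $d_{uv}<t_{uv}/2$. Put $\ell=\lceil ChB^{1/3}\rceil$, where $C$ is a
large absolute constant, and let $n$ be large.

Cut the segment from $u$ to $v$ into $q=\lfloor t_{uv}/\ell\rfloor$ pieces of
duration $\ell$ and a remainder, and round the cut points down to nodes. The
rounding increases the sum of the values of $Q$ by at most $B(q+1)\le h(q+1)$. In
the middle third of each full piece, at least $\ell(h\ell/B)^{1/2}/8$ tasks lie
within distance $(h\ell/B)^{1/2}$ of its chord. All of them lie between the ends
of the piece in the order $\prec$, and passing through any one of them increases
$Q$ by at most $5h$.

We keep only these tasks in (\ref{e-stage}), and use $Z\ge W$ together with
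(\ref{e-ansatz}) for the preceding stage $h/2$. The new value of $\Lambda$ on the
piece is then at least
$$
A\ell-Q-9h+h\ln(3C^{3/2}/8)\ge A\ell-Q+2h .
$$
On the remainder we use (\ref{e-ansatz}) for the stage $h/2$. Since $\Lambda$ is
closed, summation gives $\Lambda_{uv}\ge At_{uv}-Q_{uv}+hq-3h$. Hence
(\ref{e-ansatz}) holds with $A$ replaced by $\min(A+h/\ell,B/4)$. The number of
such stages has order $\ln n$, and each increment $h/\ell$ has order $B^{-1/3}$.
The final value of $A$ thus has order $B$.

\subsection{Tree Networks with Weibull Service Times}

Let $V(r)$ be the largest number of nodes in a ball of radius $r$. No regularity
of $V$ is assumed in the next result.

\begin{proposition}\label{P-TRE}
Let the graph be a tree, and let $\Prob\{\tau>x\}=\exp(-x^{\alpha})$ with
$0<\alpha<1$. Put
$$
R=\max_{r=1,2,\ldots}\frac{(\ln V(r))^{1/\alpha}}{r}.
$$
Then $R/2\le\gamma\le C_\alpha R$, where $C_\alpha$ depends only on $\alpha$.
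\end{proposition}

\begin{proof}
In $2r$ cycles, a chain can go from the centre of a ball of radius $r$ to any one
of its nodes and return. By Jensen's inequality, the largest of $V(r)$ service
times has mean at least $(\ln V(r))^{1/\alpha}$. This proves the lower bound.

For the upper bound, let $\xi$ have the distribution in $\mathcal B$ with $a=0$
and with atoms of mass $h_j\nu_j$ at the points $h_j$, where
$$
h_j=8\cdot2^{j(1-\alpha)},\qquad \nu_j=\exp(-2^{j\alpha}/2),\qquad j\ge0 .
$$
For $2^j\le x\le2^{j+1}$ and $j$ large, we have
$$
\Prob\{\xi>x\}\ge\tfrac12\nu_je^{-x/h_j}\ge\exp(-2^{j\alpha})
\ge\Prob\{\tau>x\}.
$$
So $\tau$ is stochastically smaller than $\xi$ plus a constant that depends on
$\alpha$. This constant adds to the mean cycle time, and
$R\ge(\ln2)^{1/\alpha}$. It is therefore enough to treat the service time $\xi$.

Put $B=2\cdot4^{1/\alpha}R\ge1$ and $Q_{uv}=Bd_{uv}$, and start with $A=B$. If the
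node of $z$ is at distance $r$ from the path between the nodes of $u$ and $v$,
then $Q_{uz}+Q_{zv}-Q_{uv}=2Br$. When $t_{uz}=l$, there are at most $2l$ choices
for the nearest point of that path. The inequality
$y^{\alpha}\le c^{\alpha}+yc^{\alpha-1}$, with $c^{\alpha}=2^{j\alpha}/4$, gives
$$
\ln V(r)\le(Rr)^{\alpha}\le2^{j\alpha}/4+Br/h_j .
$$
Since $p\le2\nu_j$, Lemma~\ref{L-PEN} applies at the $j$th stage with $\kappa=1$
and
$$
K_j=4\nu_j\sum_{r\ge0}V(r)e^{-2Br/h_j}\le4(1+h_j)\exp(-2^{j\alpha}/4).
$$
The sum of the increments $h_j\sqrt{2K_j}$ is bounded in terms of $\alpha$ alone,
and the result follows.
\end{proof}

\subsection{Limits of the Results}

We have not obtained matching bounds for all service time distributions. Some
condition such as (\ref{e-dom}) is needed for the lower bound in
Theorem~\ref{T-GEN}. Indeed, on the complete graph with service times equal to
$0$ or $1$ with equal probabilities, one has $\gamma\le1$ but
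$\psi^{*}\ge\ln n-1$. Furthermore, the inequality $\psi\le\gamma$ requires
independence between nodes, which (\ref{e-old}) does not. Finally, the bounds
determine the order of $\gamma$, and they do not determine the order of the
difference $\gamma-\|\E[\mathcal T_1]\|$ when that difference is small.

\end{document}
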